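# Sublinear Time k-Center Clustering Without Uncovered Points, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled greedy selection gives a 2-approximation for $k$-center clustering in sublinear time, but it leaves $\epsilon n$ points uncovered. Chen et al. [UAI 2022] asked for a distributional assumption that removes this loss. We study $n$ independent points from a mixture of log-concave distributions with weights at least $1/k$.

Even for Gaussian components, every algorithm that reads $\mathrm{poly}(k)$ points has ratio $\Omega(\log k/\log\log k)$ in high dimensions and $\Omega(\sqrt{\log k})$ in the plane, once $n$ exceeds a large enough polynomial in $k$. We also give an algorithm that reads $m\ge k^6$ points and extrapolates from them. Its ratio in the plane is $O(\sqrt{\log k}\cdot\log n/\log m)$, so the planar lower bound is tight for polynomial $n$. In arbitrary dimension, we prove that ratio $k^{o(1)}\log n/\log m$ is attainable if and only if the Kakeya conjecture, in its covering-number form, holds in every dimension.

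## 1 INTRODUCTION

The *$k$-center clustering* problem asks for $k$ balls of the smallest common radius that cover a data set. It is the natural objective when rare items matter as much as typical ones. Greedy selection of farthest points gives a 2-approximation [Gonzalez, 1985], at the price of scanning the data $k$ times.

Chen et al. [2022] replace each scan by a random sample. Their running time does not depend on the number $n$ of points, and their ratio is still 2, but $\epsilon n$ points may stay uncovered. In their experiments the radius was close to that of Gonzalez's algorithm even when all the points were counted. They left it open to justify this under a reasonable assumption on the data distribution.

Some assumption is needed, since a sample will miss a single distant point. The standard candidate is a mixture of Gaussian or, more generally, log-concave distributions with no light component. Such data have no isolated rare clusters, and every component is sampled many times. This leads to the following question:

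*On such a mixture, can a small sample determine $k$ centers that cover every input point within a constant factor of the optimal radius?*

We show that it cannot. The obstruction is the phenomenon behind Kakeya sets: many segments can overlap heavily while their extensions lie far apart.

### 1.1 RELATED WORK

**Sampling for $k$-center clustering.** Uniform sampling [Charikar et al., 2003, Huang et al., 2018] and randomized greedy selection [Ding et al., 2019, Chen et al., 2022] allow an error in the number of uncovered points. The closest result without this error is due to Huang et al. [2021]. They obtain constant ratios when every optimal cluster has $\Omega(n/k)$ points. Mixtures need not satisfy this, because an optimal cluster in a tail may hold very few points. We know of no earlier bounds for the question above.

**Kakeya sets.** A Kakeya set contains a unit segment in every direction. Our planar example adapts the constructions of Sawyer [1987] and Keich [1999]. Overlapping tubes with disjoint extensions go back to Fefferman [1971], and our planar upper bound adapts the $L^2$ argument of Córdoba [1977]. For small Kakeya sets in higher fixed dimensions, see Fernández-Delgado and de la Salle [2026]. Keleti [2016] and Keleti and Máthé [2022] relate the Kakeya conjecture to the effect of extending segments on Hausdorff dimension. We borrow their use of projective maps and random translates.

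**Status of the Kakeya conjecture.** The conjecture is classical in the plane and was proved in $\mathbb R^3$ by Wang and Zahl [2025]. Kulkarni [2026] reports that a recent OpenAI manuscript on local smoothing settles it in all dimensions. We have not checked that manuscript, so we state the conjecture as a hypothesis wherever we need it.

### 1.2 OUR CONTRIBUTIONS

**(i) Lower bounds.** On Gaussian mixtures, $\mathrm{poly}(k)$ samples force ratio $\Omega(\log k/\log\log k)$, and $\Omega(\sqrt{\log k})$ in the plane, when $n$ is at least a large polynomial in $k$. On log-concave mixtures the same holds even with $n^{0.99}$ samples (Theorem 1). These bounds allow arbitrary centers and unlimited computation.

**(ii) An algorithm.** We add an extrapolation step to sampled greedy selection. With $m\ge k^6$ samples from a log-concave mixture, it covers all the points with ratio $O(\Lambda\log n/\log m)$. Here $\Lambda=O(\sqrt{\log k})$ in the plane and $\Lambda=O(\sqrt k)$ in every dimension (Theorem 2).

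**(iii) An equivalence.** The Kakeya conjecture improves $\Lambda$ to $k^{o(1)}$, uniformly in the dimension. Conversely, any algorithm with such a guarantee, even just for Gaussian mixtures, implies the conjecture (Theorem 3). Theorems 1 and 2 do not use the conjecture.

**Comparison with Chen et al. [2022].** Their algorithm returns sampled points, and this already costs a factor $\Omega(k)$ on one standard Gaussian in $\mathbb R$. As $n\to\infty$, the input reaches $(1+o(1))\sqrt{2\log n}$ in absolute value, and the optimal radius is at most $1/k$ times this. A sample of size $n^\alpha$ reaches only $(1+o(1))\sqrt{2\alpha\log n}$. Our results measure how much of this loss any other algorithm can recover.

## 2 PRELIMINARIES

Logarithms are natural unless marked otherwise. For a point or set $X$, let $\mathbb B(X,r)$ be the set of points within distance $r$ of $X$. Let $r_k(X)$ be the least radius with which $k$ balls cover $X$, and put $r_{\rm opt}=r_k(P)$ for the input $P$. We write $\mathrm{TV}$ for total variation distance.

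A distribution $\nu$ is *log-concave* if $\nu(tX+(1-t)Y)\ge\nu(X)^t\nu(Y)^{1-t}$ for all Borel sets $X,Y$ and $t\in(0,1)$. Gaussians and truncated exponentials are log-concave, and so are their affine images.

**Definition 1** (**$k$-mixture**). *A log-concave (resp. Gaussian) $k$-mixture is a mixture of log-concave (resp. Gaussian) distributions on $\mathbb R^d$ in which every weight is at least $1/k$.*

**Definition 2** (**$m$-sample algorithm**). *The input $P$ consists of $n$ independent draws from an unknown $k$-mixture. An $m$-sample algorithm knows $k$ and $n$, reads at most $m$ points, and outputs a set $C$ of at most $k$ points of $\mathbb R^d$. Its ratio is $\max_{p\in P}\mathtt{dist}(p,C)/r_{\rm opt}$.*

**Remark 1.** Whichever indices the algorithm chooses, each newly read point is a fresh draw. We may therefore assume that it reads the first $m$ points.

**Definition 3** (**Kakeya conjecture, covering-number form**). *Statement (K) is the following. For every $d\ge1$ and $\kappa>0$ there is $c>0$ such that, for all $\delta\in(0,1)$, covering any Kakeya set in $\mathbb R^d$ takes at least $c\,\delta^{\kappa-d}$ balls of radius $\delta$.*

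**Outline.** Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 proves the equivalence with (K).

## 3 LOWER BOUNDS

**Theorem 1.** *Let either $d\ge2$ and $\lambda=\sqrt{\log k}$, or $d\ge\log^2k$ and $\lambda=\log k/\log\log k$.*

*(i) For every $A\ge1$ there are $B,c>0$ with the following property. If $k\ge B$, $n\ge k^B$ and $m\le k^A$, then every $m$-sample algorithm has ratio at least $c\lambda$, with probability at least $2/3$, on some Gaussian $k$-mixture in $\mathbb R^d$.*

*(ii) For every $\alpha\in(0,1)$ there are $B,c>0$ with the following property. If $k\ge B$, $n\ge k^B$ and $2\le m\le n^\alpha$, then every $m$-sample algorithm has ratio at least*
$$c\lambda\cdot\min\{\log n/\log m,\ k^{1/20}\},$$
*with probability at least $2/3$, on some log-concave $k$-mixture in $\mathbb R^d$.*

### 3.1 HIDING A TAIL

We place the data on overlapping segments and give one of them a longer tail. The optimum pays for this one tail. The algorithm cannot tell which segment has it, and cannot afford to cover all the possible tails. Two definitions make this precise. Throughout, $0<h\le k^{1/20}$.

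**Definition 4** (**tail pair**). *Distributions $F_0,F_1$ on $\mathbb R$ form an $h$-pair if each is an equal-weight mixture of at most $\sqrt k$ log-concave distributions, with repetitions allowed, and*

- *(P1) $\mathrm{TV}(F_0,F_1)\le 1/(10m)$;*
- *(P2) $F_0(|\tau|>1)$ and $F_1(|\tau|>2(1+h))$ are at most $1/(20n)$;*
- *(P3) $F_1$ has density at least $k^3/n$ on $[0,1+h]$.*

**Definition 5** (**bundle**). *An $(h,R)$-bundle is a family of $J\le k^{1/4}$ affine maps $z_i:\mathbb R\to\mathbb R^{d-1}$, with slopes of norm at most $k^{1/4}$, such that for some $S\le J$ and some closed interval $I\subset[0,1+h]$:*

- *(B1) for each $\tau\in[-1,1]$, at most $S$ unit balls cover the points $z_i(\tau)$;*
- *(B2) for each $\tau\in I$, the points $z_i(\tau)$ are pairwise at least $R$ apart;*
- *(B3) $J|I|\ge100R(S+1+h)$.*

**Lemma 1.** *Let $k$ be large. Suppose there are an $h$-pair and an $(h,R)$-bundle with $R\ge8$. Then every $m$-sample algorithm has ratio at least $R/12$, with probability at least $0.74$, on some log-concave $k$-mixture in $\mathbb R^d$. The mixture is Gaussian if the pair has Gaussian components.*

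*Proof.* Let $L=k/(10(S+1+h))$, so that $L\ge k^{1/4}$. The maps $Z_i(\tau)=(L\tau,z_i(\tau))$ are $2L$-Lipschitz. Let $\mu_0$ be the law of $Z_i(\tau)$ for uniform $i$ and $\tau\sim F_0$. For $1\le u\le J$, define $\mu_u$ in the same way, except that $\tau\sim F_1$ when $i=u$. All weights are at least $k^{-3/4}$. Choose $u$ uniformly and draw $P$ from $\mu_u$.

*The optimal radius is small.* By (P2), with probability at least $0.95$,
$$P\subset\bigcup_iZ_i([-1,1])\ \cup\ Z_u([-2(1+h),2(1+h)]).$$
Split both parameter ranges into intervals of length at most $2/L$, and apply (B1) at the midpoints in $[-1,1]$. This covers $P$ by at most $2LS+4L(1+h)\le k$ balls of radius 3.

*The long tail is populated.* Split $[0,1+h]$ into $\lceil(1+h)L\rceil\le k$ equal intervals. Their length is between $1/k$ and $1/L$. By (P3), the image of each under $Z_u$ has mass at least $k/n$. So with probability at least $1-ke^{-k}\ge0.99$, every point of $Z_u([0,1+h])$ is within distance 2 of $P$.

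*The algorithm misses this tail.* Choose $T\subset I$ with spacing $R/L$ and $|T|\ge|I|L/R$. By (B3), $J|T|\ge10k$. Call the points $Z_i(\tau)$, $\tau\in T$, the *targets* of $i$. All targets are pairwise at least $R$ apart, by (B2) or by their first coordinates.

Say that $i$ is *served* if each of its targets is at distance less than $R/2$ from the output. One center is this close to at most one target. Hence at most $k/|T|\le J/10$ indices are served.

If the algorithm read from $\mu_0$, its output would be independent of $u$, and $u$ would be served with probability at most $0.1$. By (P1), reading from $\mu_u$ instead raises this probability to at most $0.2$.

Thus with probability at least $0.74$ the ratio is at least $(R/2-2)/3\ge R/12$. Some fixed $u$ attains this probability. $\square$

**Remark 2.** The components can be made full-dimensional by adding a sufficiently small isotropic Gaussian noise. This does not increase total variation distances, and with probability $0.99$ it moves every input point by at most 1. Only the constants change.

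### 3.2 TAIL PAIRS

Moment matching is a known way to make Gaussian mixtures hard to distinguish [Moitra and Valiant, 2010]. We need a version that has no small weights and keeps the largest variances a constant factor apart.

**Lemma 2.** *Let $k$ be large.*

*(i) Let $m\le k^A$, $\gamma=2^{-6A-11}$ and $n\ge k^{9/\gamma}$. Then there is a $(\gamma/4)$-pair with Gaussian components.*

*(ii) If $n\ge k^3(10m)^{1+h}$, then there is an $h$-pair.*

*Proof.* **(i)** Let $\varphi_v$ be the density of $N(0,v)$, and put $t=\lfloor(\log_2k)/6\rfloor$. For $0\le j\le t$ define
$$v_j=1-\gamma\,\frac{t+j}{t},\qquad 
\omega_j=\prod_{\substack{0\le i\le t\\ i\ne j}}\frac{t+i}{i-j}=(-1)^j\binom{t+j-1}{j}\binom{2t}{t-j}.$$
By Lagrange interpolation, $\sum_j\omega_jQ(v_j)=Q(1)$ for every polynomial $Q$ of degree at most $t$. The $\omega_j$ are integers with sum 1. Also $|\omega_j|=\frac t{t+j}\binom{2t}t\binom tj$, so $\sum_j|\omega_j|\le8^t\le\sqrt k$.

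The heat equation gives $\partial_v^u\varphi_v(x)=(2v)^{-u}\mathrm{He}_{2u}(x/\sqrt v)\varphi_v(x)$. The Hermite polynomial $\mathrm{He}_{2u}$ has second moment $(2u)!$ under $N(0,1)$. So for $v\ge1/2$,
$$\|\partial_v^u\varphi_v\|_1\le\sqrt{(2u)!}\le2^uu!.$$
Expand $\varphi_v$ in $v$ around 1 to degree $t$. At each $v_j$, the remainder has $L^1$ norm at most $(4\gamma)^{t+1}$. The weights $\omega_j$ reproduce the polynomial part exactly. Therefore
$$\Big\|\varphi_1-\sum_j\omega_j\varphi_{v_j}\Big\|_1\le(32\gamma)^{t+1}\le k^{-A-1}\le\frac1{10m}.\tag{1}$$

Let $W=\sum_{j\text{ even}}\omega_j=1+\sum_{j\text{ odd}}|\omega_j|\le\sqrt k$, and put
$$G_0=\frac1W\sum_{j\text{ even}}\omega_j\varphi_{v_j},\qquad G_1=\frac1W\Big(\varphi_1+\sum_{j\text{ odd}}|\omega_j|\varphi_{v_j}\Big).$$
Each is an equal-weight mixture of $W$ Gaussians. Obtain $F_0,F_1$ by dividing the corresponding random variables by $b=\sqrt{2(1-\gamma)\log(40n)}$.

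Inequality (1) gives (P1). The variances are at most $1-\gamma$ in $G_0$ and at most 1 in $G_1$, so the tail bound $2e^{-x^2/(2v)}$ gives (P2). For $h=\gamma/4$ we have $(1+h)^2(1-\gamma)\le1-\gamma/2$. Hence on $[0,1+h]$ the density of $F_1$ is at least
$$\frac{b}{W\sqrt{2\pi}}\,e^{-(1+h)^2b^2/2}\ \ge\ \frac{(40n)^{-1+\gamma/2}}{\sqrt k}\ \ge\ \frac{k^3}n .$$

**(ii)** Let $F_0$ and $F_1$ have densities proportional to $(10m)^{-\tau}$ on $[0,1]$ and $[0,1+h]$, respectively. Then $\mathrm{TV}(F_0,F_1)=F_1(\tau>1)\le1/(10m)$. Property (P2) is immediate, and the density of $F_1$ is at least $(10m)^{-1-h}\ge k^3/n$. $\square$

### 3.3 BUNDLES

**Lemma 3.** *For large $k$, and for $d$ and $\lambda$ as in Theorem 1, there is an $(h,R)$-bundle with $R=\Omega(h\lambda)$.*

*Proof.* In both constructions $I=[1+h/2,1+h]$. Unused coordinates are set to zero.

*The plane.* Let $D=\lfloor(\log_2k)/10\rfloor$, $a=\sqrt D/60$ and $t_j=\min\{1,3-2j/D\}$. For $y\in\{0,1\}^{2D}$ put
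$$z_y(\tau)=a\sum_{j=1}^{2D}y_j2^j(\tau-t_j).$$
There are $J=4^D=\Theta(k^{1/5})$ maps, and their slopes are at most $2aJ\le k^{1/4}$.

Given $\tau\in[-1,1]$, choose $i\in[D,2D]$ with $|\tau-t_i|\le1/D$. The terms with $j\le i$ have total absolute value at most
$$a\sum_{j\le i}2^j\,\frac{2(i-j)+1}D\le\frac{6a2^i}D.$$
The remaining bits take $2^{2D-i}$ values. So $2^{2D-i}(6a2^i/D+1)\le7aJ/D=:S$ unit balls suffice, which is (B1).

For $\tau\in I$, the numbers $\tau-t_j$ are at least $h/2$ and nondecreasing in $j$. If $i$ is the highest bit where $y$ and $y'$ differ, then
$$|z_y(\tau)-z_{y'}(\tau)|\ge a(\tau-t_i)\Big(2^i-\sum_{1\le j<i}2^j\Big)\ge ah=:R.$$
Finally, $100R(S+1+h)=h\big(\tfrac7{36}J+100a(1+h)\big)\le hJ/2$, which is (B3).

*High dimensions.* Let $D$ be the largest integer with $(200D)^D\le k^{1/4}$, so that $D=\Theta(\log k/\log\log k)$. Put $q=200D$ and $t_j=-1+(2j-1)/D$. Take orthonormal vectors $e_{j,l}$ for $1\le j\le D$ and $1\le l\le q$. They fit in $\mathbb R^{d-1}$, because $qD+1\le\log^2k$. For $y\in\{1,\dots,q\}^D$ put
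$$z_y(\tau)=D\sum_{j=1}^D(\tau-t_j)\,e_{j,y_j}.$$
There are $J=q^D$ maps, with slopes of norm $D^{3/2}$.

Each $\tau\in[-1,1]$ is within $1/D$ of some $t_j$. Deleting the $j$-th term moves $z_y(\tau)$ by at most 1, so (B1) holds with $S=q^{D-1}$. For $\tau\in I$, one differing coordinate of $y$ gives distance at least $R=Dh/2$. Since $S=k^{1/4-o(1)}\ge1+h$, we get $100R(S+1+h)\le100DhS=J|I|$. $\square$

*Proof.* **(of Theorem 1)** For (i), take the pair of Lemma 2(i). For (ii), take
$$h=\min\Big\{\frac{(1-\alpha)\log n}{10\log m},\ k^{1/20}\Big\}.$$
As $10m\le m^5$, we have $(10m)^h\le n^{(1-\alpha)/2}$. Also $10k^3m\le n^{(1+\alpha)/2}$ when $k\ge10$ and $B\ge8/(1-\alpha)$. So Lemma 2(ii) applies.

In both cases $h$ is bounded below by a positive constant. Lemma 3 therefore gives $R=\Omega(h\lambda)\ge8$ for large $k$, and Lemma 1 completes the proof. $\square$

## 4 GREEDY SELECTION WITH EXTRAPOLATION

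We now show that extending segments is also enough to cover the unseen points. For $U\subset\mathbb R^d$ and $s\ge1$, define
$$\mathrm{Ext}_s(U)=\{sx-(s-1)y:\ [x,y]\subset U\},\qquad \Lambda_d(k)=\sup_{U,\,s}\frac{r_k(\mathrm{Ext}_s(U))}{s}.$$
The supremum is over unions $U$ of $k$ closed unit balls in $\mathbb R^d$ and over $s\ge1$. We allow $x=y$, so $U\subset\mathrm{Ext}_s(U)$.

### 4.1 THE ALGORITHM

Steps 1 and 2 are the sampled greedy selection of Chen et al. [2022], run for one extra round.

---

**Algorithm 1** EXTRAPOLATED $k$-CENTER CLUSTERING

**Input:** Access to $P$, and integers $k,m,n$.

1. Read a point $c_1$.
2. For $i=1,\dots,k$, read $\lfloor m/(k+1)\rfloor$ new points. Let $c_{i+1}$ be the one farthest from $\{c_1,\dots,c_i\}$, and let $\rho_i$ be its distance from that set.
3. Set $C=\{c_1,\dots,c_k\}$, $\rho=\min_i\rho_i$ and $s=\lceil8\log n/\log m\rceil$.
4. Let $E$ consist of all the points read, together with $sc-(s-1)c'$ for all $c,c'\in C$ such that $[c,c']\subset\mathbb B(C,4\rho)$.
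5. Return the $k$ centers that Gonzalez's algorithm selects from $E$.

---

**Theorem 2.** *Let $k\ge4$ and $k^6\le m\le n$. On every log-concave $k$-mixture in $\mathbb R^d$, with probability at least $1-ke^{-\sqrt k/2}-1/n$, Algorithm 1 has ratio at most*
$$\big(18\Lambda_d(k)+12\big)\lceil8\log n/\log m\rceil.$$
*Moreover, $\Lambda_2(k)=O(\sqrt{\log k})$, and $\Lambda_d(k)=O(\sqrt k)$ uniformly in $d$.*

*Proof.* The bounds on $\Lambda_d(k)$ are Lemma 5 below. We prove the first statement.

The points $c_1,\dots,c_{k+1}\in P$ are pairwise at least $\rho$ apart, so $\rho\le2r_{\rm opt}$.

Let $\mu$ be the mixture and $\epsilon=m^{-3/4}$. In round $i$, the distances to $\{c_1,\dots,c_i\}$ have an upper $\epsilon$-quantile under $\mu$. The batch contains a point at or beyond this quantile except with probability $(1-\epsilon)^{m/(2k)}\le e^{-\sqrt k/2}$. Assume this happens in every round. The round attaining $\rho$ then gives $\mu(\mathbb B(C,\rho))\ge1-\epsilon$.

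Fix a component $\nu$. It has mass at most $k\epsilon$ outside $\mathbb B(C,\rho)$. Let $H$ be the convex hull of those $c\in C$ with $\nu(\mathbb B(c,\rho))>k\epsilon$. By log-concavity, $\nu(\mathbb B(x,\rho))>k\epsilon$ for every $x\in H$. Each such ball must meet $\mathbb B(C,\rho)$, so
$$H\subset\mathbb B(C,2\rho).\tag{2}$$
The convex set $K=\mathbb B(H,\rho)$ satisfies $\nu(K)\ge1-2k^2\epsilon\ge1/2$.

Next we use the argument of Borell [1974]. If $p\notin\mathrm{Ext}_s(K)$ and $y\in K$, then $p/s+(1-1/s)y\notin K$. Log-concavity gives $2k^2\epsilon\ge\frac12\nu(\mathbb R^d\setminus\mathrm{Ext}_s(K))^{1/s}$. Hence
$$\nu(\mathbb R^d\setminus\mathrm{Ext}_s(K))\le(4k^2\epsilon)^s\le m^{-s/4}\le n^{-2}.\tag{3}$$

Take $x,y\in K$. Choose $x',y'\in H$ within $\rho$ of them, and then $c,c'\in C$ within $2\rho$ of $x',y'$. By (2) and the convexity of $H$, we have $[c,c']\subset\mathbb B(C,4\rho)$. So $sx-(s-1)y$ is within $3(2s-1)\rho\le12s\,r_{\rm opt}$ of $E$.

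This holds for every component. The unread points are independent of $E$, and the read points belong to $E$. By (3), $P\subset\mathbb B(E,12s\,r_{\rm opt})$ except with probability $1/n$.

Finally, let $O$ be the optimal centers. Both $P$ and $\mathbb B(C,4\rho)$ lie in $U=\mathbb B(O,9r_{\rm opt})$, so $E\subset\mathrm{Ext}_s(U)$. By scaling, $r_k(E)\le9s\Lambda_d(k)r_{\rm opt}$. Step 5 covers $E$ with at most twice this radius. $\square$

**Time complexity.** A segment meets each ball in an interval, so each test in Step 4 takes $O(kd+k\log k)$ operations. Steps 2 and 5 dominate, and the total is $O(mkd)$. For $m=k^6$ this does not depend on $n$.

### 4.2 COVERING THE EXTENSIONS

Fix $s$ and put $\theta=1-1/s$. Call $e=x-\theta y$ the *value* of the oriented segment $[x,y]$. The set of all values of segments in $U$ is $\mathrm{Ext}_s(U)/s$. An *$R$-family* is a family of segments of length at least $R$ whose values are pairwise more than $R$ apart.

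Below, $V$ is a connected union of $k'\le k$ unit balls. Its diameter is at most $2k'$.

**Lemma 4.** *Suppose that, for all $\theta\in[0,1)$ and all such $V\subset\mathbb R^d$, every $R$-family in $V$ has at most $k'/2$ members. Then $\Lambda_d(k)\le R+5$.*

*Proof.* Each segment in $U$ lies in one connected component $V$. It suffices to cover the values from $V$ by $k'$ balls. If $k'=1$, one ball of radius 2 does this.

Otherwise, take a maximal set of ball centers that are pairwise more than 4 apart. Every center has another within distance 2, so this set has at most $k'/2$ members. All of $V$ is within distance 5 of it. A segment shorter than $R$ has its value within $R$ of $(1-\theta)x$. So $k'/2$ balls of radius $R+5$ cover the values of the short segments. The balls of radius $R$ around the values of a maximal $R$-family cover the rest. $\square$

**Lemma 5.** *$\Lambda_d(k)\le46\sqrt k+5$ for all $d$, and $\Lambda_2(k)=O(\sqrt{\log k})$.*

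*Proof.* Consider an $R$-family in $V$ with $M\ge1$ members, lengths $\ell_i$ and values $e_i$. By Lemma 4, we need $M\le k'/2$.

*Any dimension.* Let $R=46\sqrt k$, and let $Y\subset V$ be a maximal set with pairwise distances greater than $R/4$. The set $V$ is connected and has diameter at least $R$. So for each $y\in Y$, at least $(R/8-2)/2\ge R/32$ of its unit balls meet $\mathbb B(y,R/8-2)$. These balls lie in $\mathbb B(y,R/8)$, and the sets $\mathbb B(y,R/8)$ are disjoint. Thus $|Y|\le32k'/R$.

Two segments whose endpoints round to the same ordered pair in $Y$ have values at most $R$ apart. Hence $M\le|Y|^2\le k'/2$.

*The plane.* Let $R\ge4$. Let $T_i$ be the 1-neighborhood of segment $i$, and put $f=\sum_i\mathbf 1_{T_i}/\ell_i$. Then $\int f\ge2M$, and the support of $f$ has area at most $4\pi k'$.

Fix $i$, and consider those $j$ with $\ell_j\le\ell_i$ and $T_i\cap T_j\ne\emptyset$. Let $u$ be a unit normal of segment $i$, let $\phi$ be the angle between the two segments, and put $\Delta_j=|\langle e_j-e_i,u\rangle|$. Both endpoints of segment $j$ are within $2+\ell_j\sin\phi$ of the line of segment $i$. So $\Delta_j\le4+2\ell_j\sin\phi$, and
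$$\mathrm{area}(T_i\cap T_j)\le\min\Big\{3\ell_j,\frac4{\sin\phi}\Big\}=O\Big(\frac{\ell_j}{1+\Delta_j}\Big).$$

Also $\|e_j-e_i\|\le5\ell_i\le10k$. The values are $R$-separated, so for each integer $g\ge0$ only $O(\ell_i/R)$ of these $j$ have $gR\le\Delta_j<(g+1)R$. Summing over $g$ and then over $i$ gives
$$\int f^2=O\Big(\frac MR\Big(1+\frac{\log k}R\Big)\Big).$$
By Cauchy–Schwarz, $4M^2\le4\pi k'\int f^2$. Hence $M=O\big(k'(1/R+\log k/R^2)\big)$. This is at most $k'/2$ when $R$ is a large constant times $\sqrt{\log k}$. $\square$

Theorems 1 and 2 match in the plane.

**Corollary 1.** *There is a constant $B$ with the following property. Suppose that $k\ge B$, $n\ge k^B$, $k^6\le m\le\sqrt n$ and $\log n/\log m\le k^{1/20}$. Then the best ratio that an $m$-sample algorithm can guarantee with probability $2/3$ on planar log-concave $k$-mixtures is*
$$\Theta\big(\sqrt{\log k}\cdot\log n/\log m\big).$$

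## 5 HIGH DIMENSIONS AND THE KAKEYA PROBLEM

**Theorem 3.** *The following are equivalent.*

*(a) Statement (K) holds.*

*(b) $\sup_d\Lambda_d(k)\le k^{o(1)}$.*

*(c) For large $k$ and $k^6\le m\le n$, Algorithm 1 has ratio at most $k^{o(1)}\log n/\log m$ with probability at least $2/3$, uniformly over log-concave $k$-mixtures in all dimensions.*

*(d) There is $A\ge1$ such that, for every integer $B\ge A$, some $k^A$-sample algorithm has ratio at most $k^{o(1)}$ with probability at least $1/2$ when $n=k^B$, uniformly over Gaussian $k$-mixtures in all dimensions.*

Theorem 2 gives (b) ⇒ (c), and (c) ⇒ (d) holds with $A=6$. Two implications remain.

*Proof.* **(of (a) ⇒ (b))** Fix $\gamma\in(0,1)$. Constants may depend on $\gamma$ but not on $d$, and $k$ is large. Let $R=k^\gamma$, and consider an $R$-family with $M\ge1$ members in $V$. By Lemma 4, it suffices to show $M\le k'/2$.

*Step 1: more segments.* Put $\Delta=k^{\gamma/2}$. In each segment, move $x$ toward $y$ by each multiple of $\Delta$ in $[0,R/4]$. This gives $M'\ge M\Delta/4$ segments $[x_i,y_i]\subset V$ whose values $e_i$ are pairwise at least $\Delta$ apart. Since $\Delta>4$, no two have their endpoints in the same ordered pair of unit balls. So $M'\le k^2$. We will prove $M'\le k'k^{\gamma/4}$, which gives $M\le k'/2$.

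Translate $V$ into $\mathbb B(0,2k)$. This shifts all values equally, and now $\|e_i\|\le4k$. For $t\in[0,1]$,
$$y_i+te_i=tx_i+(1-t\theta)y_i\in(1+t-t\theta)V.$$
So for each $t$, the points $y_i+te_i$ are covered by $k'$ balls of radius 2.

*Step 2: bounded dimension.* Let $N=k^2$ and $D=\lceil10/\gamma\rceil$. Let $G$ be a $D\times d$ matrix of independent standard Gaussians. For $i\ne j$,
$$\Pr\big[\|G(e_i-e_j)\|_\infty\le1\big]\le\Delta^{-D}\le k^{-5}.$$
For a fixed vector $v$, the probability that $\|Gv\|>\|v\|\log k$ is $k^{-\omega(1)}$. Apply this to each $e_i$, and to the offset of each $y_i+te_i$ from its covering center, for $t\in\{0,1/N,\dots,1\}$. By a union bound, some $G$ avoids all these events.

Put $a_i=Gy_i$, and round $Ge_i$ to a nearest point $b_i\in\mathbb Z^D$. The $b_i$ are distinct and lie in $[-N,N]^D$. For each $t$ in the grid, $k'$ balls of radius $3\log k$ cover the points $a_i+tb_i$.

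*Step 3: all directions.* Translate $\{b_i\}$ by a uniformly random integer vector in $[-2N,2N]^D$. A given integer point of $[-N,N]^D$ is hit with probability $M'/(4N+1)^D$. So some set $Y$ of $O(N^D\log k/M')$ translations hits all such points.

For each real $g\in[-N,N]^D$, write a nearest integer point as $b_i+v$ with $v\in Y$, and take the segment $\{(Nt,a_i+tg):0\le t\le1\}$. Each of its points is within $O(1)$ of $(Nt',a_i+t'b_i+t'v)$ for some $t'$ in the grid. So $(N+1)|Y|k'$ balls of radius $4\log k$ cover all these segments.

Scale by $1/N$ and take the union over the $D+1$ cyclic shifts of the coordinates. The result is a Kakeya set in $\mathbb R^{D+1}$. It is covered by $O(N^{D+1}k'\log k/M')$ balls of radius $4\log k/N$. Statement (K) with $\kappa=\gamma/10$ gives
$$M'=O\big(k'k^{\gamma/5}\log^{D+2}k\big)\le k'k^{\gamma/4}.\qquad\square$$

*Proof.* **(of (d) ⇒ (a))** Suppose (K) fails. Then there are $D\ge1$, $\kappa\in(0,1)$ and arbitrarily small $\delta$ such that some Kakeya set in $\mathbb R^{D+1}$ is covered by at most $\delta^{\kappa-D-1}$ balls of radius $\delta$. Take $A$ from (d), and let $h\le1$ be the constant given by Lemma 2(i). We build a bundle with polynomially large $R$. Constants may depend on $D$, $\kappa$ and $h$.

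*Step 1: slices that are small on average.* Let $\Gamma$ be the grid of spacing $\delta^{1-\kappa/(2D)}$ in $[0,1]^D$, so $|\Gamma|=\Theta(\delta^{\kappa/2-D})$. Put $\ell=1/(2\sqrt{D+1})$. For $b\in\Gamma$, take a unit segment of the Kakeya set in direction $(1,b)$. After a translation in $\ell\mathbb Z\times\mathbb Z^D$, it contains
$$\{(t,a_b+tb):0\le t\le\ell\}\quad\text{for some }a_b\in[0,1)^D.$$
Only $O(1)$ lattice translates of each covering ball meet $[0,\ell]\times[0,2]^D$. So $O(\delta^{\kappa-D-1})$ balls of radius $\delta$ cover all these pieces. Let $\sigma(t)$ count those that meet the hyperplane with first coordinate $t$. Then $\sum_{t\in\delta\mathbb Z}\sigma(t)=O(\delta^{\kappa-D-1})$.

*Step 2: slices that are all small.* Let $j=\lceil6/\kappa\rceil$ and $T=\delta\mathbb Z\cap[0,\ell/2]$. For $t\in T$ and uniform $u\in T$, we have $\mathbb E\,\sigma(t+u)=O(\delta^{\kappa-D})$. By taking $j$ independent shifts, we find $u_1,\dots,u_j\in T$ with
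$$\sum_{t\in T}\prod_{l=1}^j\sigma(t+u_l)=O(\delta^{j(\kappa-D)-1})=O(\delta^2J),\qquad\text{where }J=|\Gamma|^j.$$
For $\beta=(b_1,\dots,b_j)\in\Gamma^j$, let $\alpha_\beta=(a_{b_l}+u_lb_l)_{l\le j}\in\mathbb R^{jD}$. Round any $t\in[0,\ell/2]$ to $T$ and take products of the covering balls. This covers the points $\alpha_\beta+t\beta$ by $S=O(\delta^2J)$ balls of radius $K\delta$, for a constant $K$.

*Step 3: a projective change of parameter.* Define
$$z_\beta(\tau)=\frac{(1+h-\tau)\,\alpha_\beta+(h\ell/2)\,\beta}{3K\delta}.$$
For $\tau\in[-1,1]$ this equals $\frac{1+h-\tau}{3K\delta}(\alpha_\beta+t\beta)$, where $t=\frac{h\ell}{2(1+h-\tau)}\le\ell/2$. Since $1+h-\tau\le3$, property (B1) holds.

At $\tau=1+h$ the points are $\Omega(\delta^{-\kappa/(2D)})$ apart, and the slopes are $O(1/\delta)$. So (B2) holds on $I=[1+h-\delta,1+h]$ with $R=\Theta(\delta^{-\kappa/(2D)})$. Property (B3) holds for small $\delta$, because $R(S+1+h)=O(\delta^{3/2}J)$.

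Take $k=\lceil\delta^{-5jD}\rceil$. Then $J$ and the slopes are at most $k^{1/4}$, and $R=\Theta(k^{\kappa/(10jD^2)})$. Fix an integer $B\ge A$ large enough for Lemma 2(i). By Lemma 1, for infinitely many $k$, every $k^A$-sample algorithm has ratio at least $R/12$ with probability at least $0.74$ on some Gaussian $k$-mixture with $n=k^B$. This contradicts (d). $\square$

## 6 CONCLUSION

Assuming a Gaussian or log-concave mixture with no light component does not turn the guarantee of Chen et al. [2022] into a constant approximation for all the points. In the plane we determined the best ratio up to a constant factor, in the range of Corollary 1.

In high dimensions a gap remains. For $m=k^6$ and $n$ a large polynomial in $k$, the best ratio is $\Omega(\log k/\log\log k)$, and it is at most $k^{o(1)}$ exactly when (K) holds. We do not know whether it is polylogarithmic. Our hard mixtures use very elongated components, so it also remains open whether a condition such as sphericity gives a constant ratio.
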